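\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Cnn}{{\mathbb C}^{n\times n}}
\DeclareMathOperator{\diag}{diag}

\title{Heron's iteration and a short proof of Liesen's theorem\\
on the matrix square root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_0$ be an invertible matrix that commutes with $A$ and satisfies
$\smin(X_0)\geq\|X_0^{-1}A-X_0\|$ in the spectral norm. Using Pt\'ak's
nondiscrete induction, Liesen showed that the Newton iteration started at $X_0$
converges to a square root of $A$, and he bounded the error in every step.
We give a short, self-contained proof of the full theorem. It consists of one
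algebraic identity, applied once to matrices and once to numbers, and an
induction with two inequalities. The error bound is identified as the exact error
of Heron's scalar iteration. The same scalar computation gives Liesen's sharpness
result for positive semidefinite $A$ with $X_0$ a sufficiently large multiple of
the identity, and his theorem on the polar decomposition of a nonsingular matrix.
\end{abstract}

\section{Introduction}

In 1976 Pt\'ak~\cite{Pta76} described the convergence of Newton's method by means
of functions instead of constants. With a parameter $\gamma\geq 0$, his functions
are
\begin{equation}\label{eqn:rate}
\omega(t)\equiv\frac{t^2}{2(t^2+\gamma^2)^{1/2}}
\quad\mbox{and}\quad
\sigma(t)\equiv t-\gamma+(t^2+\gamma^2)^{1/2}.
\end{equation}
The first estimates the length of a step from the length of the previous one, and
the second converts the length of a step into an error bound. The underlying method
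of nondiscrete induction was developed further by Potra and
Pt\'ak~\cite{PotPta80,PotPta84}.

In 2014 Liesen~\cite{Lie14} brought this method to numerical linear algebra. His
main result~\cite[Theorem~4.1]{Lie14} concerns the Newton iteration for the square
root of a matrix $A$, which may be singular and nonnormal. If $X_0$ is invertible,
commutes with $A$, and satisfies
$\smin(X_0)\geq\|X_0^{-1}A-X_0\|\equiv 2t_0$, then the iterates converge to a
square root of $A$, and for an explicit $\gamma$ the error in step $k$ is at most
$\sigma(\omega^{(k)}(t_0))$. The proof sets up a family of subsets of $\Cnn$,
applies a general theorem of Potra and Pt\'ak, and examines the limit set of the
family. Along the way it meets a system of two functional inequalities, whose
solution it quotes from~\cite{Pta76}.

A second route leads through the theorem of Kantorovich~\cite{Kan48}, which
compares Newton's method in a Banach space with a scalar recurrence. Concise proofs
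of that theorem are given in~\cite{FerSva12,LecSaa16,Ort68}, and
Yamamoto~\cite{Yam86} showed that it implies the bounds of Potra and Pt\'ak.
Liesen himself notes that most of his results can be obtained from the general
Banach space theory. For $X_0=I$ and eigenvalues of $A$ in the disk $|z-1|<1$,
there are also error bounds based on the signs of the Taylor coefficients of the
iterates; see Guo and Lu~\cite{GuoLu18} and the references there.

This note has two aims: (1) to prove Liesen's theorem in full, with no tool beyond
the triangle inequality and the submultiplicativity of the norm, and (2) to obtain
his sharpness result and his theorem on the polar decomposition from the same
computation. Neither the results nor the ingredients are claimed as new. Comparison
with a scalar Newton sequence is Kantorovich's idea. The identity that we use
underlies Iannazzo's incremental form of the iteration~\cite{Ian03}, and it appears,
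together with the two norm estimates of our induction step,
in~\cite[Section~4.1]{Lie14}. What we add is a shorter way to the theorem: the
$1\times 1$ case of that identity already contains everything that has to be known
about $\omega$ and $\sigma$, so that neither general theory is needed.

Section~\ref{sec:method} contains the identity and its scalar case.
Liesen's theorem is stated and proved in Section~\ref{sec:sqrt}, and the polar
decomposition is treated in Section~\ref{sec:polar}. In Section~\ref{sec:concl} we
compare the proof with the earlier ones. Throughout, $\|\cdot\|$ is the spectral
norm, $\smin$ is the smallest singular value, and $f^{(k)}$ is the $k$th iterate of
a function $f$, with $f^{(0)}(t)=t$.

\section{The method of comparison with Heron's iteration}\label{sec:method}

For $A\in\Cnn$, the Newton iteration for the square root and its corrections are
\begin{equation}\label{eqn:newton}
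X_{k+1}=\tfrac12(X_k+X_k^{-1}A),\qquad
E_k\equiv X_k-X_{k+1}=\tfrac12(X_k-X_k^{-1}A).
\end{equation}
Suppose that $X_k$ is invertible and commutes with $A$. Then $X_{k+1}$ also
commutes with $A$, and squaring the two expressions in~\eqref{eqn:newton} gives
$X_{k+1}^2-E_k^2=A$. If $X_{k+1}$ is invertible as well, the definition of
$E_{k+1}$ therefore yields
\begin{equation}\label{eqn:identity}
2X_{k+1}E_{k+1}\;=\;X_{k+1}^2-A\;=\;E_k^2 .
\end{equation}

For $n=1$ and $A=\gamma^2$, the iteration~\eqref{eqn:newton} is Heron's rule
\begin{equation}\label{eqn:heron}
x_{k+1}=\tfrac12(x_k+\gamma^2/x_k),\qquad
t_k\equiv x_k-x_{k+1}=\tfrac12(x_k-\gamma^2/x_k),
\end{equation}
and Pt\'ak's functions~\eqref{eqn:rate} can be read off from~\eqref{eqn:identity}.

\begin{lemma}\label{lem:heron}
Let $x_0>0$ and $0\leq\gamma\leq x_0$. Then the numbers $x_k$
in~\eqref{eqn:heron} are positive and converge monotonically from above to
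$\gamma$, and for all $k\geq 0$,
\begin{equation}\label{eqn:scalar}
t_{k+1}=\frac{t_k^2}{2x_{k+1}}
\quad\mbox{and}\quad
x_k-\gamma=\sigma(\omega^{(k)}(t_0)).
\end{equation}
\end{lemma}

\begin{proof}
Positivity is clear, and~\eqref{eqn:identity} reads
$2x_{k+1}t_{k+1}=x_{k+1}^2-\gamma^2=t_k^2$. Hence
\[
x_{k+1}=(t_k^2+\gamma^2)^{1/2},\qquad
t_{k+1}=\frac{t_k^2}{2x_{k+1}}=\omega(t_k),\qquad
x_k-\gamma=t_k+x_{k+1}-\gamma=\sigma(t_k),
\]
which gives~\eqref{eqn:scalar}. All $t_k$ are nonnegative, so $\{x_k\}$ is
nonincreasing and converges. Thus $t_k\to0$, and the first of the three formulas
shows that $x_k\to\gamma$.
\end{proof}

\section{Application to the matrix square root}\label{sec:sqrt}

\subsection{The convergence theorem for the iteration~\eqref{eqn:newton}}

We start Heron's iteration at $\smin(X_0)$ and choose $\gamma$ so that its first
step has length $\|E_0\|$. This choice produces both the hypothesis and the
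parameter of the following theorem, which is~\cite[Theorem~4.1]{Lie14}.

\begin{theorem}\label{thm:main}
Let $A\in\Cnn$, and let $X_0\in\Cnn$ be invertible and commute with $A$. Put
\[
x_0\equiv\smin(X_0),\qquad t_0\equiv\tfrac12\|X_0^{-1}A-X_0\|,
\]
assume that $x_0\geq 2t_0$, and let $\gamma\equiv(x_0(x_0-2t_0))^{1/2}$.
Then all iterates in~\eqref{eqn:newton} are well defined, and they converge to a
matrix $X_*$ that commutes with $A$ and satisfies $X_*^2=A$. With $\omega$ and
$\sigma$ from~\eqref{eqn:rate},
\begin{equation}\label{eqn:bound}
\|X_*-X_k\|\leq\sigma(\omega^{(k)}(t_0)),\qquad k=0,1,2,\dots\,.
\end{equation}
Moreover, $\smin(X_*)\geq\gamma$, so that $X_*$ is invertible if $\gamma>0$.
\end{theorem}

\begin{proof}
Run~\eqref{eqn:heron} with these values of $x_0$ and $\gamma$; its first step
$\frac12(x_0-\gamma^2/x_0)$ is the given $t_0$. We claim that, for all $k\geq0$,
\begin{equation}\label{eqn:claim}
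\smin(X_k)\geq x_k\quad\mbox{and}\quad\|E_k\|\leq t_k .
\end{equation}
For $k=0$ both are equalities. If they hold up to $k$, then the triangle inequality
gives
\[
\smin(X_{k+1})\geq\smin(X_k)-\|E_k\|\geq x_k-t_k=x_{k+1}>0 .
\]
So $X_{k+1}$ is invertible, and by~\eqref{eqn:identity} and~\eqref{eqn:scalar},
\[
\|E_{k+1}\|=\tfrac12\|X_{k+1}^{-1}E_k^2\|\leq\frac{t_k^2}{2x_{k+1}}=t_{k+1}.
\]
This proves~\eqref{eqn:claim}. Since $\sum_{j\geq k}t_j=x_k-\gamma$, the iterates
converge to some $X_*$ with $\|X_*-X_k\|\leq x_k-\gamma$, which
is~\eqref{eqn:bound} by~\eqref{eqn:scalar}. The other assertions follow by letting
$k\to\infty$ in $AX_k=X_kA$, in $X_{k+1}^2-A=E_k^2$, and in $\smin(X_k)\geq x_k$.
\end{proof}

The proof includes the extreme cases $t_0=0$ and $\gamma=0$, since the only
divisors are the positive numbers $x_k$.

\subsection{Sharpness and an example}

The bound is attained whenever the matrix iteration contains the scalar one.
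Scalar equations were already used by Potra and Pt\'ak to show the sharpness of
their estimates~\cite[Proposition~5.10]{PotPta84}. For real matrices, part~(ii)
below is~\cite[Corollary~4.2]{Lie14}.

\begin{corollary}\label{cor:sharp}
{\rm(i)} If, in the setting of Theorem~\ref{thm:main}, there is a vector $v\neq0$
with $X_0v=x_0v$ and $Av=\gamma^2v$, then~\eqref{eqn:bound} is an equality for all
$k\geq0$.

{\rm(ii)} This happens if $A$ is Hermitian with eigenvalues
$0\leq\lambda_1\leq\dots\leq\lambda_n$, and $X_0=\alpha I$ with $\alpha>0$ and
$\alpha^2\geq(\lambda_1+\lambda_n)/2$. In this case $X_*$ is the positive
semidefinite square root of $A$.
\end{corollary}

\begin{proof}
(i) By induction $X_kv=x_kv$, and hence $(X_k-X_*)v=(x_k-\gamma)v$.

(ii) Here $x_0=\alpha$ and
$2\alpha t_0=\|A-\alpha^2I\|=\alpha^2-\lambda_1\leq\alpha^2$. So the theorem applies
with $\gamma^2=\lambda_1$, and we can take an eigenvector for $\lambda_1$ as $v$.
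The iterates are Hermitian positive definite, so their limit is positive
semidefinite.
\end{proof}

Replacing $\alpha$ by $-\alpha$ changes the sign of every iterate and of the limit,
and leaves the errors unchanged.

Part (i) does not require normality. For
\[
A=\begin{bmatrix}4&0&0\\0&9&1\\0&0&9\end{bmatrix}
\quad\mbox{and}\quad X_0=3I
\]
we have $x_0=3$, $t_0=5/6$ and $\gamma=2$, and $v$ can be the first unit vector.
Heron's iterates are $3,\ 13/6,\ 313/156,\dots$, so the errors and their bounds are
both $1,\ 1/6,\ 1/156,\dots\,$.

\section{Application to the matrix polar decomposition}\label{sec:polar}

Let $A=W\diag(s_1,\dots,s_n)V^*$ be a singular value decomposition of a nonsingular
matrix $A\in\Cnn$. The Newton iteration for the unitary polar factor $U=WV^*$
is~\cite[Chapter~8]{Hig08}
\begin{equation}\label{eqn:polar}
X_0=A,\qquad X_{k+1}=\tfrac12(X_k+X_k^{-*}).
\end{equation}
As observed in~\cite{Lie14}, it decouples into scalar iterations. With
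$g(x)\equiv\frac12(x+1/x)$, which is Heron's map for $\gamma=1$, we have
\[
X_k=W\diag\bigl(g^{(k)}(s_1),\dots,g^{(k)}(s_n)\bigr)V^*
\quad\mbox{and}\quad
\|U-X_k\|=\max_j|g^{(k)}(s_j)-1|.
\]
Put $r_j\equiv\max\{s_j,1/s_j\}\geq1$, and run~\eqref{eqn:heron} with $\gamma=1$
and $x_0\equiv\max_jr_j$. Its first step is $t_0=\frac12\max_j|s_j-1/s_j|$.
From $|s_j-1|\leq r_j-1$ we get $\|U-X_0\|\leq x_0-1$. Since $g(s_j)=g(r_j)$, and
$g$ is an increasing map of $[1,\infty)$ into itself,
\[
\|U-X_k\|=\max_j g^{(k)}(r_j)-1=x_k-1\qquad\mbox{for all }k\geq1 .
\]
By Lemma~\ref{lem:heron}, this proves~\cite[Theorem~3.2]{Lie14}:

\begin{theorem}\label{thm:polar}
Let $A\in\Cnn$ be nonsingular with singular values $s_1,\dots,s_n$, let
$t_0\equiv\frac12\max_j|s_j-1/s_j|$, and take $\gamma=1$ in~\eqref{eqn:rate}.
Then the iterates~\eqref{eqn:polar} are well defined and converge to the unitary
polar factor $U$ of $A$. For all $k\geq0$ they satisfy
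$\|U-X_k\|\leq\sigma(\omega^{(k)}(t_0))$, with equality for $k\geq1$.
\end{theorem}

\section{Discussion and outlook}\label{sec:concl}

The entire proof of Theorem~\ref{thm:main} consists of the
identity~\eqref{eqn:identity}, Lemma~\ref{lem:heron}, and the
induction~\eqref{eqn:claim}. It quotes no earlier result. We indicate which steps
of the two earlier routes it saves.

In~\cite{Lie14}, the lower bound on $\smin$ is an unknown function $h$ of the step
length. One has to find $h$ and $\omega$ with
\[
h(t)-t\geq h(\omega(t))\quad\mbox{and}\quad\frac{t^2}{2(h(t)-t)}\leq\omega(t),
\]
and to show that the series $\sum_k\omega^{(k)}(t)$ converges and has the sum
$\sigma(t)$. In the proof above there are no functional inequalities to solve.
The number $x_k$ takes the place of $h(t_k)$, the two conditions become the
equalities $x_k-t_k=x_{k+1}$ and $t_k^2/(2x_{k+1})=t_{k+1}$, and the series
telescopes. The induction theorem, the family of sets and its limit set are not
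needed.

To use Kantorovich's theorem, one first restricts $X\mapsto X^2-A$ to a commutative
algebra containing $A$ and $X_0$, because on $\Cnn$ the derivative
$H\mapsto X_0H+HX_0$ can be singular for an invertible $X_0$. The proof of that
theorem, for instance the simplified one in~\cite{FerSva12}, then analyzes the roots
and the Newton sequence of a majorant polynomial, keeps the iterates in a ball
around $X_0$, inverts the derivative on that ball, and estimates a Taylor remainder.
Finally, the bound has to be rewritten in terms of $\omega$ and $\sigma$.
The majorizing sequence obtained in this way is $x_0-x_k$, so the comparison itself
is the same as ours. Working with $x_k$ directly makes the scalar iteration an
instance of the matrix iteration. The single identity~\eqref{eqn:identity} then
replaces the remainder estimate, the analysis of the majorant and the final
rewriting, and no derivative, subalgebra or ball is involved.

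The argument is this short because the equation is quadratic and $X_0$ commutes
with $A$. It is not a substitute for the general theories when other equations are
considered. It also leaves the hypothesis $\smin(X_0)\geq2t_0$ as it is, and it does
not address the scaled iterations that are used in
practice~\cite[Sections~6.5 and~8.6]{Hig08}. It would be useful to know whether
these admit an equally direct comparison with a scalar iteration when $A$ is
nonnormal.

\end{document}
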